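# THE SQUARE-ROOT BARRIER FOR ROBUST RESAMPLING

Claude

*Autonomous unpublished manuscript*

When the number $p$ of regressors is fixed, the jackknife, the paired bootstrap and the wild bootstrap share one asymptotic representation and are $\sqrt n$-consistent under heteroscedasticity. We determine how far any resampling plan that is linear in the responses can carry these properties as $p$ grows. We take normal regressors and errors, let $p/\log n\to\infty$ with $p/n$ bounded away from 1, and average performance over the direction of the contrast. The answer depends on $s=\lim p^2/(2n)$. The representation is attainable if and only if $s=0$. Variance of order $1/n$ with bias $o(n^{-1/2})$ is attainable if and only if $s<1$, and $\sqrt n$-consistency if and only if $s<\infty$. For $0<s<\infty$ the exact trade-off between efficiency and robustness is given by the Marčenko–Pastur law, and a jackknife with correlated weights attains it. For $s=\infty$ no linear plan has asymptotically smaller maximal bias than the rescaled ordinary jackknife.

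**1. Introduction.** Liu and Singh (1992) sorted the resampling estimators of the variance of a least squares contrast $\sum a_iY_i$ into two types. Those of type E, such as the classical bootstrap, are efficient for homogeneous errors $e_i$. Those of type R, such as the jackknife, equal $\sum a_i^2e_i^2$ up to a negligible remainder, and so remain $\sqrt n$-consistent for heterogeneous errors. The price is a variance ratio (A.R.E.) of $n\sum a_i^4/(\sum a_i^2)^2$, which is about 3 for normal regressors. Their number $p$ of regressors is fixed.

Much is known about particular procedures when $p$ grows. Chesher and Jewitt (1987), Shao and Wu (1987) and Shao (1988) bound the bias by the largest leverage. Mammen (1993) treats the paired and wild bootstraps. Closest to our question, Chatterjee and Bose (2000) place bootstraps with uncorrelated weights in type R and prove consistency when $p^2/n\to0$. El Karoui and Purdom (2018) and Cattaneo, Jansson and Newey (2018) show that the usual procedures fail when $p/n$ has a positive limit.

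There are also estimators that remove the bias by giving up nonnegativity [Hartley, Rao and Kiefer (1969), Cattaneo, Jansson and Newey (2018), Dobriban and Su (2018), Kline, Saggio and Sølvsten (2020)]. Li (2025) uses an estimator of this kind to rescale the wild bootstrap for one contrast. That nonnegativity can force bias is familiar from variance components [LaMotte (1973), Hartung (1981)]. These results leave open whether a better choice of resampling weights could remove the bias.

We answer this question for all plans that apply to the responses a random linear map chosen from the design alone. One plan must serve all contrasts, as an estimator of the dispersion matrix does. Section 2 gives a bias bound for a fixed design and introduces the correlated jackknife. Section 3 finds, for normal regressors, the least maximal bias at each level of efficiency. For example, when $p^2/(2n)\to s<1$, the least A.R.E. compatible with bias $o(n^{-1/2})$ is
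$$3+\frac{s}{1-s}.$$

**2. Linear resampling plans in a fixed design.** Let $Y=X\beta+e$, where $X$ is $n\times p$ of rank $p$ and the $e_i$ are independent $N(0,\sigma_i^2)$. Normality of the errors plays no part in statements that concern only bias. Put
$$U=X(X'X)^{-1/2},\qquad H=UU',\qquad M=I-H.$$
Let $u_i'$ be the $i$th row of $U$ and $h_i=H_{ii}$, and assume $0<h_i<1$. The standardized error $(X'X)^{1/2}(\hat\beta-\beta)=U'e$ has dispersion matrix $v=\sum\sigma_i^2u_iu_i'$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm and $\circ$ for the entrywise product.

DEFINITION. A *linear plan* is a square integrable random $p\times n$ matrix $K$, independent of $Y$, with $KU=0$. Its law may depend on $X$ in any way. Its estimator of $v$ is $V=E_*(KYY'K')$, where $E_*$ averages over $K$.

The vector $KY$ is the resampled version of $U'e$, and $KU=0$ says that it is free of $\beta$. Throughout, $T=\operatorname{diag}(t_i)$ for a vector $t$.

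2.1. *The classical bootstrap* [Efron (1979)]. Here $K=U'\Pi(I-11'/n)M$, where $\Pi$ selects $n$ coordinates with replacement.

2.2. *The external or wild bootstrap* [Wu (1986)]. Here $K=U'TM$. The weights $t_i$ may be dependent and may include leverage corrections.

2.3. *Reweighting.* Here $K$ is a multiple of $(U'WU)^{-1}U'W-U'$ for a random diagonal $W$, with $K=0$ on any event determined by $(X,W)$ that contains the singular case. This covers the paired bootstrap, the delete-$d$ jackknives, subsampling and the Bayesian bootstrap.

2.4. *The correlated jackknife.* Let $C$ be a correlation matrix with $C\circ M$ nonsingular. Put
$$\Xi=(C\circ M)^{-1}U,\qquad K=\Xi'TM,\qquad t\sim N(0,C).$$
If $\xi_i'$ are the rows of $\Xi$ and $r=MY$ is the residual vector, the estimator is
$$V_C=\sum_{i,j}C_{ij}r_ir_j\xi_i\xi_j'.$$
For $C=I$ we have $\xi_i=u_i/(1-h_i)$, so $V_I$ is the delete-1 jackknife without its factor $(n-1)/n$. Correlated multipliers were used by X. Shao (2010) to imitate dependent data. Here the data are independent, and the correlation serves to make $\sum t_iu_iu_i'$ small.

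To compare plans, draw a contrast $c\sim N(0,I/p)$ and put $a=Uc$, so that $c'U'e=\sum a_ie_i$. We measure efficiency and robustness by
$$A(V)=\frac n2\,E_c\operatorname{Var}_{\sigma\equiv1}(c'Vc),\qquad
B(V)=E_c\sup_{0\le\sigma_i\le1}\big|E(c'Vc)-c'vc\big|.$$
When $p\to\infty$ and $p/n\to0$, the classical bootstrap has $A\to1$, so $A$ is the A.R.E. of Liu and Singh.

Let $k_i$ be the columns of $K$, and put
$$S_i=E_*k_ik_i',\qquad d_i=c'S_ic-a_i^2,\qquad Q_c=E_*K'cc'K.$$
Then $c'Vc=e'Q_ce$ has bias $\sum\sigma_i^2d_i$, and
$$A(V)=nE_c|Q_c|^2,\qquad B(V)=\tfrac12E_c\Big(\sum|d_i|+\Big|\sum d_i\Big|\Big).\tag{2.1}$$
If the variances range over $[1,1+\delta]$ instead, the averaged maximal bias is at least $\delta B(V)$. Thus our bounds do not depend on allowing zero variances.

Call $V$ *conservative* if $EV\succeq v$ for all variances. Its *inflation* is $p^{-1}\operatorname{tr}E_{\sigma\equiv1}V=E_*|K|^2/p$. Let $b_0=2\phi(1)=0.4839\ldots$, where $\phi$ is the standard normal density. Let $\ell$ be the smallest eigenvalue of the matrix $\big(H_{ij}^2/\sqrt{h_ih_j}\big)$, so that $0\le\ell\le\min h_i$.

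THEOREM 1 (Unavoidable bias). *Every linear plan has $B(V)\ge b_0\ell$. Every conservative linear plan has inflation at least $1/(1-\ell)$.*

THEOREM 2 (Conservative plans). (i) *$V_C$ is conservative, with inflation $p^{-1}\operatorname{tr}[H(C\circ M)^{-1}]$.*

(ii) *The infimum of this expression over $C$ equals the infimum of the inflation over all conservative linear plans.*

The number $\ell$ is positive exactly when the matrices $u_iu_i'$ are linearly independent. For a design in general position this means $p(p+1)/2\ge n$, and then no linear plan is unbiased. This is the origin of the scale $p\approx\sqrt{2n}$. Theorem 2 extends to $V_C$ the upward bias of the jackknife [cf. Efron and Stein (1981)] and identifies how much of it is necessary.

For an arbitrary plan, split each column along $u_i$:
$$t_i=u_i'k_i/h_i,\qquad z_i=k_i-t_iu_i,\qquad K=U'T+Z.\tag{2.2}$$
With this $t$, put $C=E_*tt'$, $\alpha=\sum h_iC_{ii}/p$ and $\gamma=E_*|Z|^2/p$. The inflation is $\alpha+\gamma$.

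LEMMA 1. *$B(V)\ge b_0\gamma$, $\;B(V)\ge|\alpha+\gamma-1|$, and $\operatorname{tr}[C(H\circ H)]\le p\gamma$.*

PROOF. The variable $g_i=(p/h_i)^{1/2}a_i$ is standard normal. Since $z_i\perp u_i$,
$$E_c(d_i\mid g_i)=p^{-1}\big[h_i(C_{ii}-1)g_i^2+E_*|z_i|^2\big].$$
Let $\pi_1=P(g_i^2<1)$ and $\pi_3=Eg_i^21\{g_i^2<1\}$, so that $\pi_1-\pi_3=b_0$. The patterns $\sigma_i^2=1\{g_i^2<1\}$ and $\sigma_i^2=1\{g_i^2\ge1\}$ give
$$B\ge\gamma\pi_1-(1-\alpha)\pi_3,\qquad B\ge(1-\alpha)(1-\pi_3)-\gamma(1-\pi_1).\tag{2.3}$$
Averaging these with weights $1-\pi_3$ and $\pi_3$ gives the first claim. The pattern $\sigma\equiv1$ gives the second. Finally, $KU=0$ means $U'TU=-ZU$, whence $t'(H\circ H)t=|U'TU|^2\le|Z|^2$. □

PROOF OF THEOREM 1. Since $K=KM$, the Frobenius inner product of $K$ and $U'TM$ is $\sum h_it_i^2$. Also
$$|U'TM|^2=\sum h_it_i^2-t'(H\circ H)t\le(1-\ell)\sum h_it_i^2.$$
The Cauchy–Schwarz inequality now gives
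$$\alpha\le(1-\ell)(\alpha+\gamma).\tag{2.4}$$
If $\gamma\ge\ell$, the first assertion follows from Lemma 1. If $\gamma<\ell$, then (2.4) gives $1-\alpha\ge\ell$, and the second inequality in (2.3) gives $B\ge\ell(\pi_1-\pi_3)$. A conservative plan has $S_i\succeq u_iu_i'$ for each $i$, hence $\alpha\ge1$, and (2.4) bounds its inflation. □

PROOF OF THEOREM 2. (i) With $t$ as in 2.4, $E_*t_ik_i=\sum_jC_{ij}M_{ij}\xi_j=u_i$. So $k_i-t_iu_i$ is the residual of $k_i$ after regression on $t_i$, and
$$S_i=u_iu_i'+F_i,\qquad F_i=E_*(k_i-t_iu_i)(k_i-t_iu_i)'\succeq0.\tag{2.5}$$
Moreover $E_*KK'=\Xi'(C\circ M)\Xi=U'(C\circ M)^{-1}U$.

(ii) If $S_i\succeq u_iu_i'$, then $u_i$ lies in the range of $S_i$ and $u_i'S_i^+u_i\le1$. Add independent centered noise to $u_i'S_i^+k_i$ to obtain $t_i$ with $E_*t_i^2=1$ and $E_*t_ik_i=u_i$. Let $C=E_*tt'$. For every $n\times p$ matrix $\Xi$, expanding $E_*|K-\Xi'TM|^2\ge0$ gives
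$$E_*|K|^2\ge2\operatorname{tr}U'\Xi-\operatorname{tr}\Xi'(C\circ M)\Xi.$$
For $C_\eta=(1-\eta)C+\eta I$, the matrix $C_\eta\circ M$ is nonsingular and dominates $(1-\eta)C\circ M$. The choice $\Xi=(1-\eta)(C_\eta\circ M)^{-1}U$ yields $E_*|K|^2\ge(1-\eta)\operatorname{tr}[H(C_\eta\circ M)^{-1}]$. Let $\eta\downarrow0$. □

**3. Efficiency and robustness with many regressors.** Now let the rows $x_i'$ of $X$ be i.i.d. centered normal with a nonsingular covariance matrix. The optimal values below depend only on $H$, so we take that matrix to be $I$. All criteria are computed conditionally on $X$. Put $h=p/n$, and assume throughout that
$$p/\log n\to\infty,\qquad \limsup h<1,\qquad p^2/(2n)\to s\in[0,\infty].\tag{3.1}$$

For $0<s<\infty$, let $\mu_s$ be the Marčenko–Pastur law with mean 1 and variance $1/s$. It has an atom $(1-s)_+$ at 0 and a density on $[(1-s^{-1/2})^2,(1+s^{-1/2})^2]$. For $A_0\ge3$, define
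$$\rho_s(A_0)=\inf\Big\{\int\lambda\,w(\lambda)\,d\mu_s:\ w\ge0,\ \int w\,d\mu_s=1,\ \int w^2d\mu_s\le A_0-2\Big\}.$$
For any $A_0>0$, let $B_n(A_0)$ be the infimum of $B(V)$ over linear plans with $A(V)\le A_0$.

THEOREM 3 (The exact trade-off). (i) *If $A_0<3$, there is $\delta>0$ such that $P(B_n(A_0)\ge\delta)\to1$.*

(ii) *If $0<s<\infty$ and $A_0>3$, then*
$$B_n(A_0)=\big(\rho_s(A_0)+o_p(1)\big)\,b_0\,\frac pn.$$
*The same holds with the infimum restricted to multiples of correlated jackknives.*

THEOREM 4 (Beyond the barrier). *If $s=\infty$, the infimum of $B(V)$ over all linear plans is $(1+o_p(1))\,b_0\,p/n$. The rescaled jackknife $(1-p/n)V_I$ attains this value.*

To express these results in terms of type R, put
$$\operatorname{MSE}(V)=E_c\sup_{\sigma_i\le1}E(c'Vc-c'vc)^2,\qquad
\operatorname{Rem}(V)=E_c\sup_{\sigma_i\le1}E\Big(c'Vc-\sum a_i^2e_i^2\Big)^2.$$

COROLLARY. (i) *Linear plans with the type R representation, in the sense that $\operatorname{Rem}(V)=o_p(n^{-1})$, exist if and only if $s=0$.*

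(ii) *Linear plans with $A(V)=O_p(1)$ and $B(V)=o_p(n^{-1/2})$ exist if and only if $s<1$. The least possible limit of $A(V)$ is then $3+s/(1-s)$.*

(iii) *The infimum of $\operatorname{MSE}(V)$ over linear plans has exact order $n^{-1}+p^2/n^2$ in probability. Hence $\sqrt n$-consistent linear plans exist if and only if $s<\infty$.*

At the scale $p\asymp\sqrt n$, then, the single robust type gives way to a curve of optimal procedures. The Cauchy–Schwarz inequality gives
$$\rho_s(A_0)\ge1-\sqrt{(A_0-3)/s}.\tag{3.2}$$
Equality holds, with $w$ linear, when $A_0-3\le s/(1+2\sqrt s)^2$. A plan with the classical A.R.E. of 3 must therefore carry the full bias $b_0p/n$, but the first reductions in bias are cheap. When $p^2\sim n/2$, halving the bias raises the A.R.E. only to $49/16$, and removing it raises the A.R.E. to $10/3$.

When $s=\infty$, no sacrifice of efficiency helps. The factor $1-p/n$ in Theorem 4 is the correction that El Karoui and Purdom (2018) derived for homogeneous errors.

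The proofs use the following properties of the design. Let
$$\Gamma_{ij}=(H_{ij}^2-h_ih_j/p)/h^2.$$
This is the Gram matrix of the traceless matrices $(u_iu_i'-h_iI/p)/h$, and $0\preceq\Gamma\preceq(H\circ H)/h^2$.

LEMMA 2. *The following limits hold in probability.*

(a) $\max_{i,j}|H_{ij}/h-\delta_{ij}|\to0$.

(b) *If $s=\infty$, then $\ell/h\to1$.*

(c) *If $0<s<\infty$, then $|\Gamma|^2/n\to1+1/s$ and $\|\Gamma\|^2/n\to0$. Moreover, for each continuous $w$ with compact support in $[0,\infty)$,*
$$n^{-1}\sum_i\Big|w(\Gamma)_{ii}-\int w\,d\mu_s\Big|\to0.$$

We prove Lemma 2 last. In (c) a countable dense set of functions $w$ suffices. So there are sets of designs, with probability tending to 1, on which these limits are uniform. In the proofs of Lemmas 3 and 4 and of the theorems, we fix an arbitrary sequence of designs from these sets.

The next lemma shows that correlation among the $t_i$ in (2.2) costs variance, whatever the rest of the plan may be.

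LEMMA 3. *Suppose $B(V)\to0$ and $A(V)\le A_0$. Let $C$ come from (2.2), and obtain $C_\tau$ by replacing each eigenvalue $\lambda$ of $C$ by $\min(\lambda,\tau)$. For fixed $\tau>0$,*
$$\liminf\frac{\operatorname{tr}C_\tau}{n}\ge1-\sqrt{2A_0/\tau},\qquad
\limsup\Big[\frac{|C_\tau|^2}{n}+2\Big(\frac{\operatorname{tr}C_\tau}{n}\Big)^2\Big]\le A_0.$$

PROOF. Lemma 1 gives $\gamma\to0$ and $\alpha\to1$, so $\operatorname{tr}C/n\to1$ by (a). Let $D=\operatorname{diag}(a_i)$ and $\tilde Q_c=DCD$. Since $K'c=Dt+Z'c$,
$$E_c\|Q_c-\tilde Q_c\|_1\le2\sqrt{\alpha\gamma}+\gamma\to0.\tag{3.3}$$
For large $n$, the matrix $D(C-C_\tau)D$ has rank at most $2n/\tau$. If $P$ is the projection on its range, then
$$\operatorname{tr}D(C-C_\tau)D\le\operatorname{tr}P\tilde Q_c\le(2n/\tau)^{1/2}|Q_c|+\|Q_c-\tilde Q_c\|_1.$$
Take $E_c$, and use $nE_ca_i^2=h_i/h\to1$ and (2.1). This gives the first claim.

For the second, fix $L>0$ and put $\bar a_i=a_i1\{g_i^2\le L\}$ and $\Psi=\operatorname{diag}(\bar a_i)\,C_\tau\operatorname{diag}(\bar a_i)$. Then $\Psi\succeq0$, $\|\Psi\|=O(1/n)$, and
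$$\operatorname{tr}\tilde Q_c\Psi\ge\operatorname{tr}DC_\tau D\Psi=|\Psi|^2.$$
Consequently
$$|Q_c|^2\ge2\operatorname{tr}Q_c\Psi-|\Psi|^2\ge|\Psi|^2-2\|\Psi\|\,\|Q_c-\tilde Q_c\|_1.$$
Let $m_k=Eg_1^k1\{g_1^2\le L\}$. By (a), the correlations of the $g_i$ tend to zero uniformly. So $n^2E\bar a_i^2\bar a_j^2$ tends uniformly to $m_2^2$ for $i\ne j$ and to $m_4$ for $i=j$. Since $|C_\tau|^2\le\tau^2n$, (3.3) gives
$$A_0\ge m_2^2\,\frac{|C_\tau|^2}{n}+(m_4-m_2^2)\,\frac1n\sum_i(C_\tau)_{ii}^2-o(1).$$
The last average is at least $(\operatorname{tr}C_\tau/n)^2$. Let $n\to\infty$ and then $L\to\infty$. □

For a correlated jackknife, let $\varepsilon=\sum\operatorname{tr}F_i/p$, with $F_i$ as in (2.5). Its inflation is $1+\varepsilon$.

LEMMA 4. *If $\varepsilon=O(h)$, $\max\|F_i\|=o(h^2)$ and $\sum|\operatorname{tr}F_i-h\varepsilon|=o(nh^2)$, then*
$$B\big(V_C/(1+\varepsilon)\big)=b_0\varepsilon/(1+\varepsilon)+o(h).$$

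PROOF. The form $c'F_ic$ has mean $\operatorname{tr}F_i/p$ and variance at most $2\|F_i\|\operatorname{tr}F_i/p^2$. By Cauchy–Schwarz, the standard deviations sum to at most $p^{-1}[o(h^2)\,np\varepsilon]^{1/2}=o(h)$. Therefore $\sum E_c|c'F_ic-\varepsilon/n|=o(h)$.

For the rescaled plan, $(1+\varepsilon)d_i=c'F_ic-\varepsilon a_i^2$. In (2.1) we may thus replace this quantity by $\varepsilon(n^{-1}-a_i^2)$, at a cost of $o(h)$. Finally,
$$\sum E_c|n^{-1}-a_i^2|\to E|1-g_1^2|=2b_0,\qquad E_c\Big|\sum(n^{-1}-a_i^2)\Big|=E_c\big|1-|c|^2\big|\to0.\qquad\square$$

PROOF OF THEOREM 3. (i) Suppose $A(V)\le A_0$ and $B(V)\to0$ along a subsequence. Since $|C_\tau|^2/n\ge(\operatorname{tr}C_\tau/n)^2$, Lemma 3 with $\tau\to\infty$ gives $A_0\ge3$.

(ii) *The variational problem.* For $\theta$ above the left end of the support of $\mu_s$, let
$$w_\theta(\lambda)=(\theta-\lambda)_+\Big/\int(\theta-\lambda)_+\,d\mu_s.$$
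The integral $\int w_\theta^2d\mu_s$ is continuous in $\theta$, tends to 1 as $\theta\to\infty$, and is at least $1/\mu_s[0,\theta)$. Put $A_*=2+1/(1-s)_+$, which is infinite for $s\ge1$. For $3<A_0<A_*$, we can therefore choose $\theta$ with $\int w_\theta^2d\mu_s=A_0-2$. By Cauchy–Schwarz, every feasible $w$ satisfies
$$\int\lambda w\,d\mu_s\ge\theta-\Big[(A_0-2)\int(\theta-\lambda)_+^2d\mu_s\Big]^{1/2},\tag{3.4}$$
with equality for $w_\theta$. So the right side is $\rho_s(A_0)$. It is positive, because a density concentrated at 0 has $\int w^2d\mu_s=A_*-2$. For $A_0\ge A_*$ that density gives $\rho_s(A_0)=0$. Also $\rho_s$ is convex, hence continuous on $(3,\infty)$.

*Lower bound.* We may assume $A_0<A_*$ and restrict attention to plans with $B(V)\to0$. By Lemma 1,
$$\operatorname{tr}C_\tau\Gamma\le h^{-2}\operatorname{tr}[C(H\circ H)]\le nB(V)/(b_0h).$$
Since $C_\tau\succeq0$, we also have
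$$\theta\operatorname{tr}C_\tau-\operatorname{tr}C_\tau\Gamma\le|C_\tau|\,|(\theta I-\Gamma)_+|.$$
Divide by $n$, apply Lemma 3 and (c), and let $\tau\to\infty$. It follows that $\liminf B(V)/(b_0h)$ is at least the right side of (3.4).

*Construction.* Fix $3<A_1<\min(A_0,A_*)$. Let $w$ be the optimal function for $A_1$, and put $\rho=\rho_s(A_1)$. Define
$$C^0=w(\Gamma),\qquad \Lambda=\operatorname{diag}\big(\max(1,C^0_{ii})^{-1/2}\big),\qquad C=\Lambda C^0\Lambda+\operatorname{diag}\big((1-C^0_{ii})_+\big).$$
This is a correlation matrix with $\|C\|=O(1)$. By (c), $|C-C^0|^2=o(n)$, and hence
$$|C|^2/n\to A_1-2,\qquad \operatorname{tr}C\Gamma/n\to\rho.$$
Put $J=C\circ H$. The Schur product theorem gives $0\preceq J\preceq\|C\|\operatorname{diag}(h_i)$, so $\|J\|=O(h)\to0$. Thus $C\circ M=I-J$ is invertible for large $n$, and $\|\Xi-U\|=O(h)$. In particular $\max|\xi_i-u_i|=o(h^{1/2})$, so
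$$\max_{i,j}|\xi_i'\xi_j/h-\delta_{ij}|\to0.$$

For $V_C$ we have $Q_c=M\operatorname{diag}(\xi_i'c)\,C\operatorname{diag}(\xi_i'c)M$. Dropping the projections,
$$A(V_C)\le\frac n{p^2}\sum_{i,j}C_{ij}^2\big(|\xi_i|^2|\xi_j|^2+2(\xi_i'\xi_j)^2\big)=\frac{|C|^2}{n}+2+o(1)\to A_1.$$
Next, $\operatorname{tr}HJ=h^2\operatorname{tr}C\Gamma+p^{-1}\sum h_iC_{ij}h_j=nh^2(\rho+o(1))$. Theorem 2(i) gives
$$\varepsilon=p^{-1}\operatorname{tr}HJ+O(h^2)=h(\rho+o(1)).$$

We check the other two conditions of Lemma 4. Write $k_i=t_i\xi_i-f_i$, where $f_i=\sum_jH_{ij}t_j\xi_j$. Since $F_i$ is a residual second moment after regression on $t_i$, it is dominated by the second moment of $f_i-h_it_i\xi_i$. Hence
$$\|F_i\|\le\|C\|\,\|\Xi\|^2\max_{j\ne i}H_{ij}^2=o(h^2).$$
Also $E_*t_if_i=\xi_i-u_i$, so
$$\operatorname{tr}F_i=u_i'Wu_i-|\xi_i-u_i|^2,\qquad W=U'(C\circ\Xi\Xi')U.$$
Here $\sum|\xi_i-u_i|^2=O(ph^2)=o(nh^2)$, and $\|W\|\le\|C\|\max|\xi_i|^2=O(h)$. Put $\bar w=\operatorname{tr}W/p$. The Gram interpretation of $\Gamma$ gives
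$$\sum_i(u_i'Wu_i-h_i\bar w)^2\le h^2\|\Gamma\|\,|W|^2=o(\sqrt n\,ph^4)=o(nh^4),$$
because $p\asymp\sqrt n$. Together with (a), this shows $\sum|\operatorname{tr}F_i-h\bar w|=o(nh^2)$. Summing without absolute values gives $\bar w=\varepsilon+o(h)$, so the last condition holds.

Thus $V_C/(1+\varepsilon)$ eventually has $A\le A_0$, and $B=b_0h(\rho+o(1))$. Let $A_1\uparrow\min(A_0,A_*)$. □

PROOF OF THEOREM 4. The lower bound follows from Theorem 1 and (b). For $C=I$,
$$F_i=\sum_{j\ne i}H_{ij}^2\,u_ju_j'/(1-h_j)^2,\qquad \sum_{j\ne i}H_{ij}^2=h_i(1-h_i).$$
By (a), uniformly in $i$ and for every $s$,
$$\|F_i\|=o(h^2),\qquad \operatorname{tr}F_i\sim h^2/(1-h),\qquad \varepsilon\sim h/(1-h).\tag{3.5}$$
Lemma 4 gives $B(V_I/(1+\varepsilon))\sim b_0h$. Replacing $1/(1+\varepsilon)$ by $1-h$ changes $B$ by $o(h)$. □

PROOF OF THE COROLLARY. For the jackknife $V_I$, the remainder is $e'(Q_c-D^2)e$, where $Q_c=M\operatorname{diag}\big(a_i^2/(1-h_i)^2\big)M$. Its mean lies between 0 and $c'(\sum F_i)c$, and the latter has second moment at most $3\varepsilon^2$. Its variance is at most $2|Q_c-D^2|^2=O(h)\sum a_i^4$, since $|H\operatorname{diag}(y_i)|^2=\sum h_iy_i^2$ for any $y$. As $nE_c\sum a_i^4\to3$, (3.5) gives
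$$\operatorname{Rem}(V_I)=O_p(h^2),\qquad \operatorname{MSE}(V_I)=O_p(n^{-1}+h^2).\tag{3.6}$$

(i) Sufficiency follows from (3.6). Conversely, $\operatorname{Rem}(V)=o_p(n^{-1})$ implies $B(V)=o_p(n^{-1/2})$ and $A(V)\to3$. This contradicts Theorem 3 and (3.2) if $0<s<\infty$, and Theorem 4 if $s=\infty$.

(ii) For $s=0$, use (3.6) and Theorem 3(i). For $0<s<\infty$, we have $h\asymp n^{-1/2}$, and $\rho_s(A_0)=0$ exactly when $s<1$ and $A_0\ge2+1/(1-s)$. For $s=\infty$, use Theorem 4.

(iii) The upper bound is (3.6). For the lower bound, $\operatorname{MSE}(V)\ge\max\{B(V)^2,2A(V)/n\}$. Theorem 3(i) with $A_0=2$ gives the order $1/n$, which dominates when $s<\infty$. Theorem 4 gives the order $h^2$ when $s=\infty$. □

PROOF OF LEMMA 2. (a) For a fixed unit vector $x$, the form $x'Hx$ is Beta$(p/2,(n-p)/2)$. Chi-square tail bounds give $P(|x'Hx/h-1|>\delta)\le4\exp(-c_\delta p)$. Apply this to the coordinate vectors and their normalized pairwise sums, and use $p/\log n\to\infty$.

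We record two facts for the other parts. First, given $h_1$, the vector $(H_{1j})_{j>1}$ is uniform on a sphere of radius $[h_1(1-h_1)]^{1/2}$. Hence $h_1/h$ and $nH_{12}/\sqrt p$ have bounded moments of every order.

Second, put $\omega_i=x_i/|x_i|$ and $y_i=\omega_i\omega_i'-I/p$. Regard the $y_i$ as i.i.d. vectors in the space of traceless symmetric matrices, of dimension $N=p(p+1)/2-1$. They satisfy $|y_i|^2=1-1/p$ and have covariance $(1-1/p)I_N/N$. Let $\Gamma^0$ be their Gram matrix.

(c) We first show that
$$|\Gamma-\Gamma^0|^2=o_p(n).\tag{3.7}$$
Let $G=\sum_{j\ge3}x_jx_j'$ and $R=(x_i'G^{-1}x_j)_{i,j\le2}$. The leading $2\times2$ block of $H$ is $R(I+R)^{-1}$, so $H_{12}=R_{12}/\det(I+R)$. Since $h\to0$, both $\|nG^{-1}-I\|$ and $R$ tend to zero in probability. Conditioning on $G$ shows that $x_1'(nG^{-1}-I)x_2=o_p(\sqrt p)$. It follows that
$$nH_{12}/\sqrt p-\sqrt p\,\omega_1'\omega_2=o_p(1).$$
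By the moment bounds, $p(\Gamma_{12}-\Gamma^0_{12})\to0$ in $L^2$. Exchangeability and $p^2\asymp n$ dispose of the off-diagonal terms in (3.7), and (a) of the diagonal terms.

For a fixed operator $O$, the form $y_1'Oy_1$ is a Lipschitz function of $\omega_1$, with constant a multiple of $\|O\|$. The Poincaré inequality on the sphere bounds its variance by a multiple of $\|O\|^2/p$. For i.i.d. isotropic vectors whose bounded quadratic forms concentrate in this way, the Marčenko–Pastur theorem holds [Bai and Zhou (2008), Theorem 1.1]. Since $n/N\to1/s$, the spectral distribution of $\Gamma^0$ tends to $\mu_s$. This limit is known for kernel matrices; see Misiakiewicz (2022).

For the diagonal entries, let $\operatorname{Im}\zeta>0$ and $O_i=(\sum_{j\ne i}y_jy_j'-\zeta)^{-1}$. Then
$$[(\Gamma^0-\zeta)^{-1}]_{ii}=-\big[\zeta(1+y_i'O_iy_i)\big]^{-1}.$$
By concentration and the rank-one resolvent bound, $y_i'O_iy_i$ differs from $N^{-1}\operatorname{tr}(\sum_jy_jy_j'-\zeta)^{-1}$ by $o(1)$ in $L^1$. With either quantity inserted, the bracket has imaginary part at least $\operatorname{Im}\zeta$. So each diagonal entry is within $o(1)$ in $L^1$ of their average. Linear combinations of the functions $(\lambda-\zeta)^{-1}$ and their conjugates are dense in $C_0(\mathbb R)$. This proves the last assertion of (c) for $\Gamma^0$.

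Next,
$$E|\Gamma^0|^2/n=(1-1/p)^2\big(1+(n-1)/N\big)\to1+1/s=\int\lambda^2d\mu_s.$$
Take a continuous $f$ of compact support with $0\le f(\lambda)\le\lambda^2$, and with $f(\lambda)=\lambda^2$ on the support of $\mu_s$. The nonnegative variable $n^{-1}\operatorname{tr}[(\Gamma^0)^2-f(\Gamma^0)]$ has mean tending to zero. This gives the first two assertions for $\Gamma^0$. All three pass to $\Gamma$ by (3.7), using $|w(\Gamma)-w(\Gamma^0)|\le\operatorname{Lip}(w)|\Gamma-\Gamma^0|$ and uniform approximation of $w$.

(b) By (a) and $\ell\le h$, it suffices to show $\lambda_{\min}(H\circ H)\ge h^2(1-o_p(1))$. Passing to subsequences, assume $h\to\kappa\in[0,1)$.

Suppose $\kappa=0$. We use the following case of the restricted isometry theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2011), in which the sparsity equals the number of columns. Let $n\le N$ independent vectors in $\mathbb R^N$ have length $\sqrt N$, and let their one-dimensional marginals have uniformly bounded subexponential norms. Then their Gram matrix divided by $N$ differs from $I$ by $O_p\big((n/N)^{1/2}\log(3N/n)\big)$ in operator norm.

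For a traceless symmetric $W$ with $|W|=1$, we have $p\operatorname{tr}(Wy_i)=E(x_i'Wx_i\mid\omega_i)$. By Jensen's inequality this has bounded subexponential norm, so the theorem applies to $\sqrt N\,y_i/|y_i|$. As $n/N\to0$, we obtain $\lambda_{\min}(\Gamma^0)\to1$. Now
$$t'(H\circ H)t=|U'TU|^2\ge\frac{|X'TX|^2}{\|X\|^4}\ge\lambda_{\min}(\Gamma^0)\,\frac{\min|x_i|^4}{\|X\|^4}\,|t|^2.$$
Since $\min|x_i|^2/p\to1$ and $\|X\|^2/n\to1$ in probability, the claim follows.

Suppose $\kappa>0$. Put $m=EH_{12}^2=O(1/n)$ and write
$$H\circ H=\operatorname{diag}(h_i^2-m)+m11'+\Delta,$$
where $\Delta$ has zero diagonal. It suffices to show $\|\Delta\|\to0$. Exchangeability and the bounded moments of $n\Delta_{12}$ give
$$E\operatorname{tr}\Delta^4=O(1/n)+n(n-1)(n-2)(n-3)\,E(\Delta_{13}\Delta_{23}\Delta_{14}\Delta_{24}).$$
The joint law of $(H_{1j})_{j\ge3}$ and $(H_{2j})_{j\ge3}$ is invariant under rotations of $\mathbb R^{n-2}$. By (a) and $H^2=H$, their Gram matrix tends to $\kappa(1-\kappa)I_2$. Hence $\sqrt n(H_{13},H_{23},H_{14},H_{24})$ converges, with all moments, to four independent normal variables. The corresponding $n\Delta_{ij}$ converge with all moments to independent centered variables. So $E\operatorname{tr}\Delta^4\to0$. □

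REMARK 1. The barrier is a property of linear plans, and other estimators can pass it. The unbiased estimator of Hartley, Rao and Kiefer (1969) is $\sum\hat\sigma_i^2u_iu_i'$, with $(\hat\sigma_i^2)=(M\circ M)^{-1}(r\circ r)$. Since $\|M\circ M-I\|=O_p(h)$, the calculation leading to (3.6) gives it $\operatorname{Rem}=O_p(h/n)$ when $h\to0$. It therefore has the type R representation for all $p=o(n)$ allowed by (3.1), whereas linear plans need $p=o(\sqrt n)$. Our lower bounds likewise do not cover weights chosen from the responses, nonlinear transformations of the residuals, or a separate plan for each contrast.

REMARK 2. The lower bound in Theorem 3(ii) uses only Lemma 2(a) and the limiting spectral distribution of $\Gamma$. The bound (3.4) on $\liminf B(V)/(b_0h)$ therefore holds for every sequence of designs satisfying (a), with its own limiting law in place of $\mu_s$. We do not know the exact trade-off when the leverages are substantially unequal.
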